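# Asymptotic optimality of the FPGM-OCG gradient bound for star-convex functions under the descent inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far one can improve the asymptotic gradient bound $2\sqrt6\,LR/N^{3/2}$ of FPGM-OCG, Kim and Fessler's variant of FISTA. On convex problems, later methods reach the order $N^{-2}$. For unconstrained problems, one exact line search per iteration makes the FPGM-OCG bound valid for all continuously differentiable star-convex functions that satisfy the descent inequality with constant $L$. We prove that on this class, in high dimension, no deterministic first-order method with exact line searches improves either the exponent or the leading constant. For star-convex functions with $L$-Lipschitz gradient and curvature at least $-\ell$, we show that the optimal bound in the same model is $LR\,(N^{-2}+(\ell/L)^{1/4}N^{-3/2})$, up to an absolute factor. We also solve exactly the relaxed performance estimation problem from which FPGM-OCG was derived.

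## 1 Introduction

FISTA [1] decreases a composite convex cost function at the rate $O(1/N^2)$ in $N$ iterations. Kim and Fessler [10] embedded it in a family called GFPGM and tuned this family to decrease the composite gradient mapping, using a relaxation of the performance estimation problem (PEP) of Drori and Teboulle [6]. The resulting method, FPGM-OCG, has the bound

$$\frac{2\sqrt6\,LR}{N\sqrt{N-2}}, \tag{1.1}$$

where $L$ is the smoothness constant and $R$ bounds the initial distance to a minimizer. This sharpens the $O(N^{-3/2})$ bound of Nesterov's two-phase scheme [15].

On convex problems, (1.1) has since been superseded. Running a fast gradient method and then OGM-G [11] gives $O(LR/N^2)$ [16], and FISTA-G [13] does the same for composite problems. That order is optimal [3]. However, these analyses use convexity between many pairs of iterates. The proof of (1.1) uses it only between consecutive iterates and toward a minimizer, and in the unconstrained case a line search can replace the first use. What remains is star-convexity [17] and the descent inequality. This paper asks whether (1.1) can be improved under these two assumptions.

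We prove that it cannot, even in the leading constant, for deterministic methods with exact line searches in high dimension (Thm. 2). The worst-case function is read off from the coefficients of FPGM-OCG. Its gradient is large on an entire subspace, including the neighborhood of the best point of that subspace. We then show that the exponent $3/2$ is also optimal for Lipschitz gradients, as soon as any fixed amount of negative curvature is allowed. The transition from the convex rate occurs at curvature of order $-L/N^2$ (Thm. 3).

The closest earlier work is the following.

- Nesterov et al. [16] accelerated cost minimization for star-convex functions with a line search, and our upper bound uses their iteration. Drori and Taylor [5] related such searches to PEP certificates.
- Hinder, Sidford and Sohoni [8] gave a line search of logarithmic cost, and lower bounds on the cost function.
- Jin [9] combined [8] and [15] to reach gradient norm $\epsilon$ in $\tilde O(\epsilon^{-2/3})$ evaluations for smooth quasar-convex functions, and asked whether this is optimal. To our knowledge, the best lower bound for star-convex functions was the convex one, $\Omega(\epsilon^{-1/2})$. Thm. 3 answers Jin's question for star-convex functions and deterministic methods, up to logarithms.
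- Du [7] showed that a related relaxed PEP is exact for the gradients of Nesterov's method on convex functions. That result concerns one algorithm, whereas ours cover all algorithms in the model.

Sec. 2 defines the function classes and methods. Sec. 3 derives the upper bound and solves the relaxed PEP. Sec. 4 constructs the worst-case function, and Sec. 5 treats Lipschitz gradients. Sec. 6 summarizes the bounds and their scope, and Sec. 7 concludes.

## 2 Problem and methods

We minimize a continuously differentiable $f:\mathbb R^d\to\mathbb R$ from $x_0=0$. This is the problem of [10] with zero nonsmooth term, so the composite gradient mapping is $\nabla f$. We write $f\in\mathcal S_L$ when the following hold.

- $f$ satisfies the *descent inequality*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\forall x,y. \tag{2.1}$$
- $f$ is *star-convex* with respect to a minimizer $x_*$ with $\|x_*\|\le R$, i.e.,
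$$f(x)-f(x_*)\le\langle\nabla f(x),x-x_*\rangle\qquad\forall x. \tag{2.2}$$

For $0\le\ell\le L$, the subclass $\mathcal S_{L,\ell}$ additionally requires that $\nabla f$ be $L$-Lipschitz and that $f+\frac\ell2\|\cdot\|^2$ be convex. Thus $\ell=0$ gives the smooth convex functions, and $\ell=L$ gives all smooth star-convex functions.

We consider the following methods, which may depend on $N,L,\ell,R$.

> **Algorithm Class LS**
>
> For $i=0,\ldots,N$:
>
> 1. Choose a segment $S_i\subset\mathbb R^d$, possibly a single point, as a deterministic function of the earlier answers.
> 2. Receive the minimizer $y_i$ of $f$ on $S_i$ nearest to the first endpoint, together with $f(y_i)$ and $\nabla f(y_i)$.

This class contains every deterministic first-order method, including the fixed-step methods of [10]. For a function class $\mathcal S$, let

$$\mathcal B_N(\mathcal S):=\inf_{\text{methods in LS}}\ \sup_{f\in\mathcal S}\ \min_{0\le i\le N}\|\nabla f(y_i)\|.$$

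Throughout, $N\ge1$, $n:=N+1$ and $d\ge4N+5$. We write $V_k$ for the span of the first $k$ coordinate vectors, and $(\cdot)_+$ for the coordinatewise positive part.

The next lemma is the standard resisting-oracle reduction [14, 3], adapted to segments.

**Lemma 1.** *Let $h:\mathbb R^D\to\mathbb R$, with $D\le2N+3$, belong to $\mathcal S_{L_0}$ with radius $R_0$. Suppose that subspaces $\{0\}=W_0\subset\cdots\subset W_{N+1}$ satisfy $\nabla h(W_i)\subset W_{i+1}$ for $i\le N$, and that $\|\nabla h\|\ge G$ on $W_N$. Then*
$$\mathcal B_N(\mathcal S_L)\ge \frac{G}{L_0R_0}\,LR.$$
*The same bound holds for $\mathcal S_{L,\ell}$ if $h\in\mathcal S_{L_0,\ell_0}$ with $\ell_0/L_0\le\ell/L$.*

*Proof.* See Appendix A. ∎

## 3 Upper bound and optimization of the relaxed PEP

### 3.1 GFPGM with a line search

Call $t\in\mathbb R_+^N$ *admissible* if $t_i^2\le T_i:=\sum_{l=0}^it_l$ for $i=0,\ldots,N-1$, and set

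$$Q(t):=\sum_{k=0}^{N-1}(T_k-t_k^2)+T_{N-1}.$$

GFPGM [10, Sec. 3.3] takes $y_i$ to be a fixed convex combination of two points $x_i$ and $z_i$. As in [16], we search between them instead.

> **Algorithm GFPGM-LS**
>
> Input: a nonzero admissible $t$, and $z_0=x_0$.
>
> For $i=0,\ldots,N-1$:
>
> 1. $y_i\in\arg\min\{f(y):y\in[x_i,z_i]\}$ and $g_i=\nabla f(y_i)$.
> 2. $x_{i+1}=y_i-\frac1Lg_i$ and $z_{i+1}=z_i-\frac{t_i}Lg_i$.
>
> Finally, query $y_N=x_N$.

The bounds of [10, Secs. 3.2 and 4.2] carry over unchanged.

**Theorem 1.** *For $f\in\mathcal S_L$, GFPGM-LS satisfies*
$$f(x_N)-f(x_*)\le\frac{LR^2}{2T_{N-1}},\qquad \min_{0\le i\le N}\|\nabla f(y_i)\|\le\frac{LR}{\sqrt{Q(t)}}.$$

*Proof.* The line search gives $f(y_i)\le f(x_i)$ and $\langle g_i,z_i-y_i\rangle\ge0$. By (2.2),
$$t_i\big(f(y_i)-f(x_*)\big)\le t_i\langle g_i,z_i-x_*\rangle=\tfrac L2\|z_i-x_*\|^2-\tfrac L2\|z_{i+1}-x_*\|^2+\tfrac{t_i^2}{2L}\|g_i\|^2 .$$
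By (2.1), $f(y_i)\ge f(x_N)+\frac1{2L}\sum_{k=i}^{N-1}\|g_k\|^2$. Summing over $i$ yields
$$T_{N-1}\big(f(x_N)-f(x_*)\big)+\frac1{2L}\sum_{k=0}^{N-1}(T_k-t_k^2)\|g_k\|^2\le\frac{LR^2}2 .$$
Both bounds follow, since (2.1) also gives $f(x_N)-f(x_*)\ge\frac1{2L}\|\nabla f(x_N)\|^2$. ∎

### 3.2 Optimizing the step coefficients

Let $\theta_0=1$ and $\theta_{i+1}=\frac12\big(1+\sqrt{1+4\theta_i^2}\big)$ be the FISTA coefficients. They satisfy $\theta_i^2=\sum_{l\le i}\theta_l$ and $\theta_i\ge(i+2)/2$.

**Lemma 2.** *The unique admissible maximizer of $Q$ is $\hat t_i=\min\{\theta_i,(N-i+1)/2\}$, and $Q(\hat t)\ge n^3/24$.*

*Proof.* With $u_i=(N-i+1)/2$, we have $Q(t)=\sum_i[u_i^2-(u_i-t_i)^2]$. Admissibility implies $t_i\le\theta_i$ by induction, so $\hat t$ maximizes each summand separately.

The sequence $\hat t$ is admissible. It equals $\theta$ on an initial interval. At the first later index, $0\le\hat t_i\le\theta_i$ gives $\hat t_i^2-\hat t_i\le\theta_i^2-\theta_i=T_{i-1}$. From there on it decreases.

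Finally, $0\le u_i-\hat t_i\le\frac12(N-2i-1)_+$, so
$$Q(\hat t)\ge\frac{(N+1)^3-1}{12}-\frac{N^3-N}{24}\ge\frac{n^3}{24}.\qquad∎$$

This also solves the problem (HD′) of [10, Sec. 4.3], which minimizes the relaxed PEP bound on the squared gradient mapping over all fixed-step coefficients.

**Proposition 1.** *The optimal value of (HD′) is $L^2R^2/Q(\hat t)$, and GFPGM with $t=\hat t$ attains it.*

*Proof.* A feasible point of (D′) in [10, Sec. 4.1] has value $\frac12L^2R^2\gamma$. It includes nonnegative multipliers $\tau_0,\ldots,\tau_{N-1}$ and $\beta_0,\ldots,\beta_N$ with $\sum_i\beta_i=1$. Whatever the step coefficients are, its positive semidefinite constraint matrix has last column $\frac12(\tau_0,\ldots,\tau_{N-1},0,\gamma)^\top$, and its other diagonal entries are
$$\tfrac12\textstyle\sum_{l\le i}\tau_l-\beta_i\quad(i<N),\qquad \tfrac12\sum_{l<N}\tau_l-\beta_N .$$
If $\gamma=0$, then $\tau=0$ and $\beta=0$, which is impossible. So put $t_i=\tau_i/\gamma$. The $2\times2$ principal minors containing the last index give $2\beta_i/\gamma\le T_i-t_i^2$ for $i<N$, and $2\beta_N/\gamma\le T_{N-1}$. Hence $t$ is admissible and $2/\gamma\le Q(t)\le Q(\hat t)$. The feasible point of [10, Sec. 4.2] with $t=\hat t$ gives equality. ∎

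On numerical evidence, [10] conjectured that the optimal coefficients switch from $\theta_i$ to $u_i$ at $i=\lfloor N/2\rfloor$. The increments $\theta_{i+1}-\theta_i-\frac12$ are positive and of order $1/i$, so $\theta_i-i/2\to\infty$. For large $N$, the maximizer of $Q$ therefore switches slightly earlier. The leading term of the bound is the same.

## 4 Lower bound under the descent inequality

### 4.1 Construction

The proof of Thm. 1 is tight when the gradients are orthogonal and $x_*$ has coordinates $t_i\|g_i\|/L$. With $L=1$ and smallest gradient norm one, the optimized coefficients suggest coordinates near $N/4$ for $i\le N/2$ and near $(N-i)/2$ afterward. We use this profile.

Let $\kappa:=n^{-1/5}$, and assume $\kappa\le1/15$. Set
$$M:=(1+\kappa)n,\qquad m_0:=\frac M{4\kappa},\qquad\varepsilon:=\frac\kappa{12M},\qquad\omega(s):=\min\Big\{\frac M4,\frac{M-s}2\Big\}.$$
Define $b\in\mathbb R^{n+1}$ by $b_j=\omega(j)$ for $j\le n$ and $b_{n+1}=2m_0/\kappa$. Since $\omega$ is nonincreasing and $M\ge\kappa^{-5}$,
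$$\|b\|^2\le\int_0^M\omega^2+\frac{M^2}{4\kappa^4}\le(1+6\kappa)\frac{M^3}{24}. \tag{4.1}$$
Direct integration, separately for $j\le M/2$ and $j>M/2$, gives
$$\sum_{i=1}^{j-1}\frac1{2b_i^2}\le\int_0^j\frac{ds}{2\omega(s)^2}\le\frac1{b_j},\qquad j\le n. \tag{4.2}$$

A *word* is a string $w=w_1\cdots w_{r-1}$ over the alphabet $\{+,-,\circ\}$, with $1\le r\le n$. We call $r$ its *head*, so the empty word has head $1$. Each word determines a vector $p\in V_r$ and levels $m_j$ by the following recursion for $j=1,\ldots,r$:
$$a_j=(1+3\kappa)\frac{m_{j-1}}{b_j},\qquad
p_j=\begin{cases}(1\pm\kappa)a_j,& j<r,\ w_j=\pm,\\ 0,& j<r,\ w_j=\circ,\\ a_r,& j=r,\end{cases}\qquad m_j=m_{j-1}-\tfrac12p_j^2 .$$
We suppress the dependence of these quantities on $w$. A letter $\pm$ at position $j$ has price $\varepsilon^{2j}$, and a letter $\circ$ has the larger price $\varepsilon^{2j-1}$. Let $c(w)$ be the total price of $w$.

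Each word will index one convex piece of the function. The letter $+$ passes a coordinate that has become positive, and $\circ$ bypasses one that has become negative. The cheaper letter $-$ switches on the next gradient coordinate before $\circ$ switches off the current one.

**Lemma 3.** *For every word and every $j\le r$,*
$$0<m_j\le m_0,\qquad a_j\ge1-7\kappa\ge\tfrac12,\qquad \max\{a_j,p_j\}\le\kappa b_j .$$

*Proof.* Put $K=(1+\kappa)(1+3\kappa)\le1.28$. Since $b_j\ge\kappa n/2$, we have $m_0/b_j^2\le(1+\kappa)\kappa^2$. By induction on $j$,
$$\max\{a_j,p_j\}\le Km_{j-1}/b_j\le\kappa b_j,\qquad (1-\kappa^2)m_{j-1}\le m_j\le m_{j-1}.$$
Consequently
$$\frac1{m_j}-\frac1{m_{j-1}}=\frac{p_j^2}{2m_jm_{j-1}}\le\frac{K^2}{1-\kappa^2}\,\frac1{2b_j^2}.$$
Summing, and using (4.2) and $b_j/m_0\le\kappa$, gives $b_j/m_{j-1}\le\kappa+K^2/(1-\kappa^2)$. Therefore
$$\frac1{a_j}\le\kappa+\frac{(1+\kappa)(1+3\kappa)}{1-\kappa}\le1+7\kappa.\qquad∎$$

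Let $\zeta=(\zeta_w)$ be independent uniform variables on $[0,1]$, one for each word. Put $\nu:=m_r+c(w)+\varepsilon^{2n}\zeta_w$. Because $c(w)+\varepsilon^{2n}\le2\varepsilon\le a_r^2/2$,
$$0<\nu\le m_{r-1}\le m_0. \tag{4.3}$$
Define, on $\mathbb R^{n+1}$,
$$q_{w,\zeta}(x):=\min_{0\le\lambda\le1}\Big\{(1-\lambda)\nu+\tfrac12\big\|\big(p+\lambda(b-p)-x\big)_+\big\|^2\Big\}, \tag{4.4}$$
$$h(x):=\mathbb E_\zeta\Big[\min_wq_{w,\zeta}(x)\Big]. \tag{4.5}$$
Each piece is a Moreau envelope, as in many convex lower bounds (e.g., [4]). The expectation only serves to smooth the minimum, and $h$ is a deterministic function.

### 4.2 Properties of the function

We first check that $h$ belongs to the function class.

**Lemma 4.** *The function $h$ is continuously differentiable and satisfies (2.1) with $L=1$. Its set of minimizers is $\{x:x\ge b\}$, and it is star-convex with respect to each of them. Moreover, $\nabla h(x)$ is the expectation of $\nabla q_{w,\zeta}(x)$ at a word attaining the minimum in (4.5).*

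*Proof.* Each $q=q_{w,\zeta}$ is a partial minimum of a jointly convex function, so it is convex. Also, $q-\frac12\|\cdot\|^2$ is a minimum of concave functions, so it is concave. Hence $q$ has a $1$-Lipschitz gradient, and for every minimizing $\lambda$,
$$\nabla q(x)=-\big(p+\lambda(b-p)-x\big)_+. \tag{4.6}$$
By (4.3), $q\ge0$, with equality exactly when $x\ge b$. Thus, for $x_*\ge b$ and $s\in[0,1]$,
$$q(x_*+s(x-x_*))\le s\,q(x).$$
This inequality and the concavity of $q-\frac12\|\cdot\|^2$ are both preserved by minima and expectations. They give (2.2) and (2.1) for $h$ once we prove differentiability.

Fix $x$, and let $\bar q=\frac12\|(b-\cdot)_+\|^2$. Taking $\lambda=1$ shows that every piece is at most $\bar q$. On the set of $\zeta_w$ where $q_{w,\zeta}(x)<\bar q(x)$, every minimizing $\lambda$ is below $1$, so $q_{w,\zeta}(x)$ is strictly increasing in $\zeta_w$ there. Its distribution therefore has no atom below $\bar q(x)$.

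By independence, almost surely either one word alone attains the minimum, or all pieces equal $\bar q(x)$ at $x$. In the second case they all have gradient $\nabla\bar q(x)$. In both cases the minimum is differentiable at $x$. The pieces are locally Lipschitz uniformly in $\zeta$, so dominated convergence gives differentiability of $h$ and the formula for $\nabla h$. Finally, a differentiable concave function is continuously differentiable, and we apply this to $h-\frac12\|\cdot\|^2$. ∎

The next lemma is the main step.

**Lemma 5.** *We have $\nabla h(V_k)\subset V_{k+1}$ for $0\le k\le n-1$, and $\|\nabla h(x)\|\ge1-9\kappa$ for every $x\in V_{n-1}$.*

*Proof.* Fix $x\in V_{n-1}$, so that $x_n=x_{n+1}=0$. Call a word *active* if it attains the minimum in (4.5) for some $\zeta$. Put
$$\Gamma(a,s):=\int_0^a\min\{u,s\}\,du,\qquad \sigma_r:=|x_r|+\sum_{j>r}(x_j)_+ .$$
For a word $w$ with head $r$, the identity $m_r=m_0-\frac12\|p\|^2$ gives
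$$J_w:=m_r+c(w)+\tfrac12\|(p-x)_+\|^2=m_0+\tfrac12\|(-x)_+\|^2+c(w)-\sum_{j\le r}\Gamma(p_j,x_j). \tag{4.7}$$
Taking $\lambda=0$ in (4.4) shows that $q_{w,\zeta}(x)\le J_w+\varepsilon^{2n}$.

*Step 1: extending a word.* Let $w$ have head $r<n$. Extend it to a word $w'$ with head $n$ as follows. At position $r$, use $+$ if $x_r\ge0$ and $-$ otherwise. At positions $r<j<n$, use $+$ if $x_j>0$ and $\circ$ otherwise. The price rises by at most $2\varepsilon^{2r}$.

The $r$th term of the sum in (4.7) rises by at least $\kappa a_r\min\{a_r,|x_r|\}$, which is at least $\frac\kappa2\min\{\frac12,|x_r|\}$. Each later term with $x_j>0$ is at least $\Gamma(\frac12,x_j)\ge\frac14\min\{\frac12,x_j\}$, and the other later terms vanish. Hence
$$J_w-J_{w'}\ge\tfrac\kappa2\min\{\tfrac12,\sigma_r\}-2\varepsilon^{2r}. \tag{4.8}$$

*Step 2: active words use $\lambda=0$.* Let $\Phi(\lambda)$ be the expression minimized in (4.4). Since $b\ge p$, each coordinate of its quadratic term is nondecreasing in $\lambda$. Keeping the increase in coordinates $r$ and $n+1$ gives
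$$\Phi(\lambda)\ge\Phi(0)+\lambda\big[(a_r-x_r)_+(b_r-a_r)-\nu\big]+\tfrac12b_{n+1}^2\lambda^2. \tag{4.9}$$
By (4.3), every word therefore satisfies
$$q_{w,\zeta}(x)\ge J_w-\frac{m_0^2}{2b_{n+1}^2}=J_w-\frac{\kappa^2}8 .$$
If $\sigma_r>\kappa/2$, then $r<n$, and (4.8) gives, for every $\zeta$,
$$q_{w,\zeta}(x)-q_{w',\zeta}(x)\ge\frac{\kappa^2}4-\frac{\kappa^2}8-3\varepsilon^2>0 .$$
So an active word has $\sigma_r\le\kappa/2$, and in particular $x_r\le\kappa a_r$. Lemma 3 and (4.3) then give
$$(a_r-x_r)(b_r-a_r)\ge(1-\kappa)^2(1+3\kappa)m_{r-1}\ge\nu .$$
By (4.9), $\lambda=0$ is optimal. Thus every active word $w$ satisfies
$$\nabla q_{w,\zeta}(x)=-(p-x)_+,\qquad J_w\le J_v+\varepsilon^{2n}\quad\text{for all words }v. \tag{4.10}$$
Combining (4.10) with (4.8), or using $\sigma_n=0$ when $r=n$, shows that its head satisfies
$$\sigma_r\le6\varepsilon^{2r}/\kappa. \tag{4.11}$$

*Step 3: one new coordinate at a time.* Let $x\in V_k$, and suppose that an active word $w$ has head at least $k+2$. Let $v$ consist of its first $k$ letters. Since $\Gamma(\cdot,0)=0$,
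$$J_w-J_v=c(w)-c(v)\ge\varepsilon^{2(k+1)}>\varepsilon^{2n},$$
which contradicts (4.10). So every active word has $p\in V_{k+1}$, and Lemma 4 gives $\nabla h(x)\in V_{k+1}$.

*Step 4: all active words share a large coordinate.* Let $r$ be the smallest head of an active word, so that (4.11) holds. Suppose that some active word $w$ has $w_r=\circ$. Let $v$ consist of its first $r-1$ letters. All $a_j$ and $p_j$ are at most $M$, so (4.7) and (4.11) give
$$J_w-J_v\ge\varepsilon^{2r-1}-M\sigma_r\ge\tfrac12\varepsilon^{2r-1}>\varepsilon^{2n}.$$
This again contradicts (4.10). Hence every active word has $p_r\ge(1-\kappa)(1-7\kappa)$. Since $x_r\le\kappa/2$, Lemma 4 and (4.10) yield
$$-\partial_rh(x)\ge(1-\kappa)(1-7\kappa)-\kappa/2\ge1-9\kappa.\qquad∎$$

### 4.3 The optimal leading constant

The upper and lower bounds now match to first order.

**Theorem 2.** *For $N\ge1$ and $d\ge4N+5$,*
$$\Big(1-\frac{15}{(N+1)^{1/5}}\Big)\frac{2\sqrt6\,LR}{(N+1)^{3/2}}\ \le\ \mathcal B_N(\mathcal S_L)\ \le\ \frac{2\sqrt6\,LR}{(N+1)^{3/2}} .$$

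*Proof.* Thm. 1 and Lemma 2 give the upper bound. The lower bound is trivial if $\kappa>1/15$. Otherwise apply Lemma 1 to (4.5), with $W_i=V_i$, $L_0=1$ and $R_0=\|b\|$. By Lemmas 4 and 5 and (4.1),
$$\frac{\mathcal B_N(\mathcal S_L)}{LR}\ge\frac{1-9\kappa}{(1+\kappa)^{3/2}(1+6\kappa)^{1/2}}\,\frac{\sqrt{24}}{n^{3/2}}\ge(1-15\kappa)\frac{2\sqrt6}{n^{3/2}}.\qquad∎$$

## 5 Lipschitz gradients and small negative curvature

The function (4.5) has no useful lower curvature bound. For Lipschitz gradients we use a different construction. A convex chain keeps the cost high, while a nonconvex chain keeps the gradient large. Flattening their sum at low values makes it star-convex.

The two chains come from Carmon, Duchi, Hinder and Sidford [3]. For $u\in\mathbb R^n$, $v\in\mathbb R^{n+1}$ and $0<\mu\le1$, let
$$A(u)=\tfrac12(u_1-1)^2+\tfrac12\sum_{i=1}^{n-1}(u_{i+1}-u_i)^2,$$
$$C(v)=\tfrac{\sqrt\mu}2(v_1-1)^2+\tfrac12\sum_{i=1}^n(v_{i+1}-v_i)^2+\mu\sum_{i=1}^n\Upsilon(v_i),\qquad \Upsilon(s)=120\int_1^s\frac{t^2(t-1)}{1+t^2}\,dt .$$
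Both are nonnegative and vanish at the all-ones vector $\mathbf 1$, and both gradients map $V_i$ into $V_{i+1}$. Their quadratic parts have Hessians between $0$ and $4I$, and $|\Upsilon''|\le300$. Lemmas 1 and 3 of [3] (arXiv numbering) state that
$$\|\nabla A(u)\|\ge n^{-3/2}\ \text{ if }u_n=0,\qquad \|\nabla C(v)\|\ge\mu^{3/4}/4\ \text{ if }v_n=v_{n+1}=0. \tag{5.1}$$

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for $N\ge1$, $d\ge4N+5$ and $0\le\ell\le L$,*
$$c_1\le\frac{\mathcal B_N(\mathcal S_{L,\ell})}{LR\,\big(N^{-2}+(\ell/L)^{1/4}N^{-3/2}\big)}\le c_2 .$$

*Proof.* Appendix B proves the upper bound. Lemma 1 applied to $A$ gives the lower bound $LR/(4n^2)$, which suffices when $\ell\le L/n^2$.

Suppose that $\ell>L/n^2$. Put $\mu=\ell/(300L)$, $E=240\mu n$ and $\rho^2=4nE$. For $z=(u,v)$, define
$$H(z):=\rho^2A(u/\rho)+C(v),\qquad z_*:=(\rho\mathbf 1,\mathbf 1).$$
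Then $H\ge0=H(z_*)$ and $-(\ell/L)I\preceq\nabla^2H\preceq5I$, so $\|\nabla H\|^2\le10H$. Also,
$$\|z_*\|^2=960\mu n^3+n+1\le1600\mu n^3 .$$

We have $\Upsilon(s)\le60(s-1)^2$ and $\Upsilon'(s)(s-1)\ge0$ for all $s$. For $|s|\ge1$, moreover, $\Upsilon'(s)(s-1)\ge60(s-1)^2$. Hence $\Upsilon(s)-\Upsilon'(s)(s-1)\le240$ everywhere. The remaining terms of $H$ are convex and vanish at $z_*$, so
$$\langle\nabla H(z),z-z_*\rangle\ge H(z)-E. \tag{5.2}$$

Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,E]$, $\chi'=1$ on $[2E,\infty)$ and $0\le\chi''\le2/E$. Let $h:=\chi\circ H$. Convexity of $\chi$ and (5.2) give
$$h(z)\le\chi'(H(z))\,(H(z)-E)\le\langle\nabla h(z),z-z_*\rangle .$$
Thus $h$ is star-convex with respect to its minimizer $z_*$. Its Hessian is $\chi'\nabla^2H+\chi''\nabla H\nabla H^\top$. Since $\|\nabla H\|^2\le20E$ wherever $\chi''\ne0$,
$$-(\ell/L)I\preceq\nabla^2h\preceq45I .$$

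Let $W_i=V_i\times V_i$, so that $\nabla h(W_i)\subset W_{i+1}$. On $W_N$ we have $u_n=0$, and the Cauchy–Schwarz inequality gives $H\ge\rho^2/(2n)=2E$. Therefore $\nabla h=\nabla H$ on $W_N$, and (5.1) gives $\|\nabla h\|\ge\mu^{3/4}/4$ there. Lemma 1 now yields
$$\mathcal B_N(\mathcal S_{L,\ell})\ge\frac{LR\,\mu^{1/4}}{7200\,n^{3/2}}.\qquad∎$$

## 6 Discussion

### 6.1 Summary of the worst-case bounds

Table 1 collects the results. In the last three rows, the previous lower bound known to us had order $N^{-2}$.

| Function class | $\mathcal B_N/(LR)$ | Source |
|---|---|---|
| Convex, Lipschitz gradient | $\Theta(N^{-2})$ | [3, 11, 16] |
| Star-convex, Lipschitz gradient, curvature $\ge-\ell$ | $\Theta\big(N^{-2}+(\ell/L)^{1/4}N^{-3/2}\big)$ | Thm. 3 |
| Star-convex, Lipschitz gradient | $\Theta(N^{-3/2})$ | Thm. 3 |
| Star-convex, descent inequality | $(2\sqrt6+o(1))\,N^{-3/2}$ | Thm. 2 |

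*Table 1: Optimal bounds on the smallest gradient norm for the class LS in high dimension.*

With line searches, the cost function bound has order $N^{-2}$ in all four rows, by Thm. 1. The gradient norm thus separates star-convexity from convexity by a power of $N$, although the cost function does not.

### 6.2 Scope of the bounds

The lower bounds hold without line searches, and for composite classes that allow a zero nonsmooth term. They also hold for any rule that keeps $y_i$ in the span of the earlier gradients, since such iterates never leave $W_i$. This includes exact minimization over the whole span.

The upper bounds in Thms. 1–3 concern unconstrained problems and count an exact line search as one query. The constant $2\sqrt6$ is proved optimal for $\mathcal S_L$, and we do not claim it for Lipschitz gradients. The error term in Thm. 2 is not optimized and is small only for very large $N$.

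## 7 Conclusion

This paper showed that the FPGM-OCG bound is asymptotically optimal, including its constant, for deterministic line-search methods on star-convex functions satisfying the descent inequality. With Lipschitz gradients, the convex rate $N^{-2}$ persists exactly when the negative curvature is $O(L/N^2)$. The optimal constant for Lipschitz gradients, and a matching constant for composite star-convex problems, remain open.

## Appendix A: Proof of Lemma 1

Replacing $h$ by $(L/L_0)s^2h(\cdot/s)$ with $s=R/R_0$ reduces the claim to $L_0=L$ and $R_0=R$. We use $f(x)=h(U^\top x)$ for a linear isometry $U:\mathbb R^D\to\mathbb R^d$. This function belongs to the required class for every $U$.

We choose $U$ while the method runs. After $S_i$ is announced, define $U$ on $W_{i+1}\cap W_i^\perp$ with range orthogonal to $UW_i$ and to $S_0,\ldots,S_i$. After the last query, define $U$ on $W_{N+1}^\perp$ with range orthogonal to $UW_{N+1}$ and to all the segments. There is enough room, because the segments span at most $2N+2$ dimensions.

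For $x\in S_i$, the vector $U^\top x$ lies in $W_i$ and is determined by $U|_{W_i}$. So $f(x)$ and $\nabla f(x)=U\nabla h(U^\top x)$ are determined by $U|_{W_{i+1}}$. All answers are therefore consistent with the final $f$. Since $U^\top y_i\in W_N$, we have $\|\nabla f(y_i)\|\ge G$ for every $i$. ∎

## Appendix B: Proof of the upper bound in Theorem 3

We combine Thm. 1 with the usual proximal reduction for weakly convex functions [2]; see also [12].

We use two known bounds for a convex function $F$ with $L'$-Lipschitz gradient and minimizer $\hat x$, starting from a point $\bar x$.

- After $k$ steps of FISTA, the cost gap is at most $2L'\|\bar x-\hat x\|^2/(k+1)^2$ [1].
- After $k$ steps of OGM-G, the squared gradient norm is at most $4L'/(k+1)^2$ times the initial cost gap [11].

Running one after the other produces a point $x^+$ with $\|\nabla F(x^+)\|\le3L'\|\bar x-\hat x\|/k^2$.

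For $N<30$, the bound $\|\nabla f(x_0)\|\le LR$ suffices. Otherwise, first run $\lfloor N/2\rfloor$ iterations of GFPGM-LS with $t=\theta$. By Thm. 1, the cost gap is then at most $8LR^2/N^2$. Set
$$\bar\ell=\max\{\ell,\,900L/N^2\}\le L,\qquad k=\big\lceil6\sqrt{L/\bar\ell}\,\big\rceil .$$

Now repeat the following stage. From the current point $\bar x$, apply the two methods above to $F=f+\bar\ell\|\cdot-\bar x\|^2$, and move to $x^+$. The function $F$ is $\bar\ell$-strongly convex and has a $3L$-Lipschitz gradient. With $\delta=\|\bar x-\hat x\|$, we obtain $\|\nabla F(x^+)\|\le\bar\ell\delta/4$. Strong convexity then gives
$$\|x^+-\hat x\|\le\frac\delta4,\qquad F(x^+)-F(\hat x)\le\frac{\bar\ell\delta^2}{32},\qquad f(\bar x)-F(\hat x)\ge\frac{\bar\ell\delta^2}2 .$$
Hence $\|\nabla f(x^+)\|\le3\bar\ell\delta$. Since $f\le F$,
$$\|\nabla f(x^+)\|^2\le20\,\bar\ell\,\big(f(\bar x)-f(x^+)\big).$$

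A stage, including the query at $x^+$, uses $2k+1\le15\sqrt{L/\bar\ell}\le N/2$ queries. At least $N\sqrt{\bar\ell/L}/60$ stages therefore fit in the remaining budget. Summing the last inequality over the stages gives
$$\min_i\|\nabla f(y_i)\|^2\le\frac{9600\,L^{3/2}\bar\ell^{1/2}R^2}{N^3},$$
which is the claimed bound. ∎
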